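# Stationary correlations in dense, homogeneous binary networks with weak disorder vanish exactly when inhibitory feedback diverges

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear theory attributes the small correlations of recurrent networks to negative feedback. It breaks down as the ratio $g$ of inhibition to excitation approaches one. We treat this regime without linearization, for $N$ noisy binary neurons with dense, frozen random synapses of order $N^{-1/2}$. Throughout, the spread $\sigma$ of the rescaled weights, in units of the noise, lies below a small constant independent of $N$. The mean weights need not be small.

We prove that (1) the mean-field equation for the population activities holds with error $O(N^{-1/2})$ at all times after $2\log N$, from any initial state and under any feedback that acts equally on all neurons of a population. We then consider networks in which both cell types have the same input statistics, $g\ge1$ is bounded, and the threshold compensates the mean input. In their stationary state, (2) the variance of the population activity has the exact order $(1+(g-1)\sqrt N)^{-2}$. Average pairwise covariances therefore vanish if and only if $(g-1)\sqrt N\to\infty$, with or without identical external input. (3) In that case the population covariances of linear theory are asymptotically correct up to a relative error $O(\sigma)$. (4) If $(g-1)\sqrt N$ stays bounded and the excitatory weights have positive variance, neither the mean activity nor the covariance is self-averaging.

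## Author summary

Neurons that share many inputs can still be almost uncorrelated, because inhibition counteracts their joint fluctuations. We ask how much excess inhibition this takes. For noisy model neurons with weakly variable synapses and the same input statistics, the relative excess must be large compared with one over the square root of the number of neurons. With a smaller excess, correlations stay strong however large the network is and however long it runs. They then also depend on the individual wiring diagram.

## 1 Introduction

The theory of correlations in binary networks goes back to Ginzburg and Sompolinsky [2]. Renart et al. [4] applied it to dense networks in the balanced state [3] and linked small correlations to fast tracking of the external drive. Tetzlaff et al. [5] explained them by negative feedback.

Helias, Tetzlaff and Diesmann [1] separated the two explanations using homogeneous connectivity, in which a weight depends only on the type of the sender. Their linear theory predicts small correlations without tracking, of order $1/((g-1)^2N)$. They singled out $g=1$, where both eigenvalues of the mean connectivity vanish, as beyond their method, and expected strong correlations there. Whether feedback is necessary for decorrelation, and how much of it, depends on this case.

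The difficulty is one of precision. Near $g=1$, a difference of order $N^{-1/2}$ between the excitatory and inhibitory activities changes every input by order one. The mean-field description is therefore needed to accuracy $N^{-1/2}$. It is also needed at infinite time, when the state has become dependent on the frozen weights.

The closest earlier work is by Hayakawa and Fukai [6], who derived a stochastic mean-field theory for exactly balanced rate networks. They found coherent fluctuations that depend on the realization of the weights, as did Landau and Sompolinsky [7] and Sherf et al. [8]. These analyses are not rigorous. Pfaffelhuber, Rotter and Stiefel [9] proved a stochastic limit at exact balance, for Hawkes processes on the complete graph over finite time intervals. Other rigorous limits concern all-to-all balanced networks [10] or centered random couplings [11]. None of these proofs covers the stationary state of a finite random network near exact balance.

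In "Methods" we prove that the mean-field equation has the required accuracy uniformly in time, provided the disorder is weak relative to the noise. Even then the absolute weights onto a neuron sum to order $\sqrt N$, so the usual coupling arguments for spin systems do not apply. Instead we add artificial jumps and synapses so that the total noise no longer depends on the feedback, and we compensate for them by sharpening the gain function. We combine this construction with three known tools: the ghost sample of learning theory [12], layerwise bounds on Gaussian complexity [13], and normal approximation through covariance identities [14, 15]. In "Results" we derive the consequences for homogeneous networks, and in "Discussion" we state their limits.

## 2 Methods

### 2.1 Networks of binary neurons

The network has $N$ neurons with states $n_i\in\{0,1\}$, divided into $P$ populations of equal size. Each neuron is updated at rate one. It becomes active if its input $h_i$ plus a fresh standard Gaussian noise is positive. With $\Phi$ the standard normal distribution function, the rates of upward and downward flips are

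$$\nu_i^+=(1-n_i)\Phi(h_i),\qquad \nu_i^-=n_i(1-\Phi(h_i)),\qquad h_i=U_\alpha(t)+(Wn)_i\quad(i\in\alpha).\tag{1}$$

The matrix $W$ contains the deviations of the weights from their means. The variables $\sqrt N\,W_{ij}$, including those with $i=j$, are independent and centered. For $i\in\alpha$ and $j\in\beta$ their law depends only on $(\alpha,\beta,N)$. It has variance $\sigma_{\alpha\beta}^2$ and is supported in an interval of length at most $\sigma$.

The common input $U_\alpha$ collects the mean recurrent input, the external drive and the threshold. In this section it is arbitrary. We require only a filtration in which $W$ and $n(0)$ are known at time zero, $U$ is predictable, and the flips occur one at a time with intensities (1). In particular, $U$ and $n(0)$ may depend on $W$.

Let $m_\alpha$ be the fraction of active neurons in population $\alpha$, and put $s_\alpha=P^{-1}\sum_\beta\sigma_{\alpha\beta}^2m_\beta$. We define the error $\eta_\alpha$ of mean-field theory by writing the drift of $m_\alpha$ as

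$$\frac PN\sum_{i\in\alpha}\Phi(h_i)-m_\alpha=\Phi\Big(\frac{U_\alpha}{\sqrt{1+s_\alpha}}\Big)-m_\alpha+\frac{\eta_\alpha}{\sqrt N}.\tag{2}$$

**Theorem 1.** *There are constants $\sigma_*\in(0,1]$ and $C$, depending only on $P$, such that for $0<\sigma\le\sigma_*$ and $N\ge N_0(\sigma,P)$, for every initial state and every input $U$ as above,*

$$\sup_{t\ge2\log N}\ \mathbb E\,\eta_\alpha(t)^4\le C\sigma^4 .$$

The expectation is over both weights and dynamics. By shifting the origin of time, it suffices to treat $t=T:=2\log N$.

In the rest of this section, $C$ depends at most on $P$, and $N$ is large. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_4$ for the entrywise $\ell^4$ norm.

### 2.2 Products of random and diagonal matrices

Linear responses are sums of products of weight matrices and diagonal matrices of gains. The gains depend on the weights, so we need estimates that hold for all diagonal matrices at once.

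A *word of length $k$* in a matrix $V$ is a product $V\Theta_1V\cdots\Theta_{k-1}V$, with $\Theta_j$ diagonal and $\|\Theta_j\|\le1$. We write $\operatorname{diag}^\perp Q$ for the diagonal of $Q$ minus its average over each population.

**Lemma 1.** *Let $V,V'$ be $d\times d$ matrices whose entry pairs $(V_{ij},V'_{ij})$ are independent and centered, with entries bounded by $d^{-1/2}$. Suppose that the law of a pair depends on $i$ only through its population. There is an absolute constant $C_1$ such that, for large $d$, the following holds with probability at least $1-e^{-d}$. For all words $S$ of length $k$ in $V$, all words $S'$ of length $l$ in $V'$, and all diagonal $\Theta$ with $\|\Theta\|\le1$,*

$$\|S\|+\|S\|_4+\|\operatorname{diag}S\|\le C_1^k,\qquad \|\operatorname{diag}^\perp(S\Theta S'^{\mathsf T})\|\le C_1^{k+l}.$$

*The first bound also holds for $S'$, with $l$ in place of $k$.*

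*Proof.* Let $H$ be the symmetric $3d\times3d$ matrix with blocks $H_{12}=V$, $H_{13}=V'$, their transposes, and zeros elsewhere. Outside an event of probability $e^{-2d}$ we have $\|H\|\le C_0$ [17, Theorem 4.4.5].

Let $Q$ be one of the products in the statement, and now let $k$ denote its total length. The three entrywise seminorms are at most $\|Q\|_F\le\sqrt d\,C_0^k$. This settles the case $k>\log d$. Assume $k\le\log d$. By convexity we may take all diagonal entries in $\{\pm1\}$, and we first fix them.

*Concentration.* Choose a smooth, compactly supported real function $\chi$ with $\chi(x)=x$ on $[-C_0,C_0]$. Define $\hat Q$ by replacing each block of $H$ in $Q$ with the corresponding block of $\chi(H)$. By Fourier inversion, $\hat Q$ is an integral against $\prod_{l\le k}\hat\chi(t_l)\,dt_l$ of products of unitaries $e^{\mathrm it_lH}$ and deterministic contractions. Put $\ell=\sum_l|t_l|$.

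Changing the pair $(i,j)$ adds to $H$ a matrix $E_{ij}$ with at most four nonzero entries, each of modulus at most $2d^{-1/2}$. By Duhamel's formula, each product changes by an integral, of total mass $\ell$, of terms

$$BE_{ij}B'+BE_{ij}R_{ij},\qquad\|R_{ij}\|_F\le\ell\|E_{ij}\|_F .$$

Here $B$ and $B'$ are contractions that do not depend on $(i,j)$. The matrices $E_{ij}$ have disjoint supports, and each row meets at most $d$ of these supports. Hence, for $\|A\|_F\le1$,

$$\sum_{ij}|\operatorname{tr}(ABE_{ij}B')|^2\le\frac Cd,\qquad \sum_{ij}|\operatorname{tr}(ABE_{ij}R_{ij})|^2\le\frac{C\ell^2}d\sum_{ij}\|ABE_{ij}\|_F^2\le\frac{C\ell^2}d .$$

By Minkowski's inequality, the squared changes of $\operatorname{tr}(A\hat Q)$ sum to at most $C^k/d$.

Let $F$ be a supremum of such linear functionals. Choosing $A$ optimal at the current point gives $\sum_{ij}(F-\inf_{ij}F)^2\le C^k/d$, where $\inf_{ij}$ runs over the values of one pair. For a function of independent variables, a uniform bound $v$ on this sum implies $\mathbb P(F>\mathbb EF+y)\le e^{-y^2/2v}$ [16, Theorem 6.7]. Thus

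$$\mathbb P(F>\mathbb EF+y)\le\exp(-dy^2/C^k).\tag{3}$$

This applies to each of our seminorms of $\hat Q$, and to $\pm\hat Q_{ij}$.

*Means.* We always have $\|H\|\le2\sqrt d$, and $k\le\log d$. The event $\|H\|>C_0$ is therefore negligible in the moments below, and we may interchange $Q$ and $\hat Q$.

Write $Q=VQ_1$; words in $V'$ are treated in the same way. Expanding $(Q_1)_{mj}$ to first order in the pair $(i,m)$ gives

$$\mathbb EQ_{ij}=\sum_m\Big(\mathbb E[V_{im}^2]\,\mathbb E\frac{\partial(Q_1)_{mj}}{\partial V_{im}}+\mathbb E[V_{im}V'_{im}]\,\mathbb E\frac{\partial(Q_1)_{mj}}{\partial V'_{im}}\Big)+O(C^kd^{-1/2}).$$

If the derivative acts on the middle factor of $Q_1=BVB'$, it yields $B_{mi}B'_{mj}$. The weighted sum over $m$ is at most $\|B\|\|B'\|/d$. For a word there are no other terms. By (3), every entry of a word therefore has $L^4$ norm at most $C^kd^{-1/2}$.

If the derivative acts on the middle factor of $Q_1=BV'^{\mathsf T}B'$, the sum is

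$$b_iB'_{ij},\qquad b_i=\sum_m\mathbb E[V_{im}V'_{im}]\,B_{mm}.$$

Here $|b_i|\le\|B\|$, and $b_i$ depends only on the population of $i$. For the last factor, $B'=I$. For every other factor, $B'$ is a diagonal matrix times a transposed word, so the term has mean $O(C^kd^{-1/2})$.

Thus $\mathbb EQ_{ii}$ is constant on populations up to $O(C^kd^{-1/2})$. Together with (3) for single entries, this shows that each seminorm in the statement has mean at most $C^k$.

Finally, take $y=C_2^k$ in (3), with $C_2$ so large that the right side is at most $e^{-4kd}$. There are at most $(k+1)2^{kd}$ products of total length $k$ with diagonal entries $\pm1$. A union bound completes the proof.∎

### 2.3 A comparison network whose noise does not depend on the feedback

Give each neuron $i$ a twin $i'$ in the same population. Extend $W$ to a $2N\times2N$ matrix $\bar W$ by new independent entries with the same population laws. Write $\bar W=W^++\tilde W$, where $W^+$ retains the columns of the original neurons and $\tilde W$ those of the twins.

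The twins start inactive and flip according to (1) with the matrix $W^+$, using fresh randomness. They receive input from the original network but do not affect it. Vectors now have $2N$ components, and quantities indexed by populations are read as vectors that are constant on populations. We have

$$dn=[\Phi(U+W^+n)-n]\,dt+dM,\tag{4}$$

where $M$ is the compensated jump process.

Let $\mathcal G$ be generated by $W^+$, $U$ and the paths of all $2N$ neurons, and write $\tilde{\mathbb E}=\mathbb E[\,\cdot\mid\mathcal G]$. By thinning fresh Poisson measures, generate for each $j$ upward and downward *ghost jumps* at the rates $1-\nu_j^\pm(t)$. Let $\bar M_j$ count upward flips and ghost jumps, minus downward ones. The construction has two properties.

1. The $4N$ combined counting processes have intensity one and no common jumps. By Watanabe's characterization [18], they are independent Poisson processes, independent of the information at time zero. Hence the $\bar M_j$ are independent symmetric random walks, independent of $\bar W$.
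2. Given $\mathcal G$, the ghost jumps form a Poisson process, and the entries of $\tilde W$ are independent of it and of each other. Moreover $\tilde{\mathbb E}\bar M=M$ and $\tilde{\mathbb E}\bar W=W^+$.

Put $\Phi_v(x)=\Phi(x/\sqrt v)$. For measurable functions $v_\alpha(t)\in[\frac12,1]$, the comparison network is

$$d\bar n=[\Phi_v(U+\bar\xi)-\bar n]\,dt+d\bar M,\qquad\bar\xi=\bar W\bar n,\qquad\bar n(0)=0.\tag{5}$$

With $\zeta(t)=\int_0^te^{-(t-u)}d\bar M(u)$, we have $|\bar n_k|\le1+|\zeta_k|$. By (4), the part of $\zeta_k$ due to $M$ lies in $[-1,1]$. The rest is a filtered compensated Poisson process with rates at most one. Every conditional moment of $\zeta_k(t)$ is therefore bounded by a constant that depends only on its order.

Put $\epsilon=\sqrt2\,C_1\sigma$, and choose $\sigma_*$ so that $\epsilon\le\frac14$. Suppose $\|\bar W\|\le\frac12$, and let $\delta$ be the difference of two solutions of (5), one of which has an additional drift $f$. Since $\Phi_v'\le1$,

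$$\|\delta(t)\|\le e^{-(t-u)/2}\|\delta(u)\|+\int_u^te^{-(t-t')/2}\|f(t')\|\,dt'.\tag{6}$$

### 2.4 The added noise only smooths the gain function

Let $q_\alpha(t)$ be the conditional variance of $\bar\xi_i(t)$ given $\mathcal G$, averaged over $i\in\alpha$.

**Lemma 2.** *There is an event $\mathcal A\in\mathcal G$ of probability at least $1-e^{-N}$ on which $\|W^+\|\le\epsilon$ and the following holds. For every $\mathcal G$-measurable $v$ and every $t\le T$, we have $q_\alpha\le C\sigma^2$ and*

$$\|\tilde{\mathbb E}\bar\xi-W^+\tilde{\mathbb E}\bar n\|\le C\sigma^2,\qquad\|\tilde{\mathbb E}\Phi_v(U+\bar\xi)-\Phi_{v+q}(U+\tilde{\mathbb E}\bar\xi)\|\le C\sigma^2.\tag{7}$$

The norms are not normalized, so the error per neuron is $O(N^{-1/2})$ in root mean square.

*Proof.* **Step 1: a covariance identity.** Condition on $\mathcal G$, and let $Z$ consist of the ghost jumps and $\tilde W$. Draw $\rho$ uniformly from $[0,1]$. Form $Z'$ by keeping each ghost jump and each entry of $\tilde W$ with probability $\rho$, resampling the other entries, and adding independent jumps at $1-\rho$ times the ghost rates. Primes mark quantities computed from $Z'$, and $\hat{\mathbb E}$ averages over $(\rho,Z,Z')$.

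We use two kinds of perturbation $a$, each with a measure $da$ and a difference operator $\Delta_a$.

- For $a=(j,\pm,u)$, $\Delta_a$ is the effect of adding that jump, and $da=(1-\nu_j^\pm(u))\,du$.
- For $a=(i,k,z,z')$ with $k$ a twin, $\Delta_a$ is the value at $\bar W_{ik}=z$ minus the value at $\bar W_{ik}=z'$. Here $da$ is half the law of two independent copies $z,z'$ of $\bar W_{ik}$.

Integrals over $a$ include sums over the discrete indices. For square-integrable $F,G$ with square-integrable differences,

$$\widetilde{\operatorname{Cov}}(F,G)=\hat{\mathbb E}\int\Delta_aF(Z)\,\Delta_aG(Z')\,da.\tag{8}$$

To see this, expand $F$ and $G$ in the Poisson chaos [15] of the jumps and the Hoeffding decomposition of the weights. On the right, the components of total order $k\ge1$ receive the factor $\int_0^1k\rho^{k-1}d\rho=1$.

Lemma 1 applies to $(\bar W,\bar W')/(\sqrt2\sigma)$ with $d=2N$. Let $\mathcal A$ be the event that its conclusion fails with conditional probability at most $e^{-N}$. Markov's inequality gives $\mathbb P(\mathcal A^c)\le e^{-N}$.

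We derive all estimates assuming the conclusion of Lemma 1. When it fails, we still have $\|\bar W\|\le2\sqrt N$. Gronwall's inequality then gives the same estimates with an additional factor $e^{C\sqrt NT}$. On $\mathcal A$, this case contributes $O(e^{-N/4})$ to the conditional expectations, which is negligible.

The bounds on $\|W^+\|$ and $q_\alpha$ now follow from $\|\bar W\|\le\epsilon$ and $\tilde{\mathbb E}\|\bar n\|^2\le CN$.

**Step 2: linear response.** Let $\Theta(t)$ be the diagonal matrix of slopes $\Phi_v'(U+\bar\xi(t))$. Let $\Pi(t,u)$ be the propagator of $\dot\delta=(\Theta\bar W-I)\delta$, and put $K(t,u)=\bar W\Pi(t,u)$. The Dyson series expresses $K$ as a mixture of words of length $k+1$, with total weights $e^{-(t-u)}(t-u)^k/k!$. By Lemma 1, for every diagonal matrix $\Omega$,

$$\begin{aligned}\|K(t,u)\|+\|K(t,u)\|_4+\|\operatorname{diag}K(t,u)\|&\le\epsilon\,e^{-3(t-u)/4},\\ \|\operatorname{diag}^\perp[K(t,u)\,\Omega\,K'(t,u')^{\mathsf T}]\|&\le\epsilon^2\|\Omega\|\,e^{-3(2t-u-u')/4}.\end{aligned}\tag{9}$$

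To first order, a jump $a=(j,\pm,u)$ with $u<t$ changes $\bar\xi(t)$ by $\psi_a=\pm K(t,u)e_j$. The linearized path solves (5) up to a drift of norm at most $C\|K(t',u)e_j\|_4^2$ at time $t'$. By (6), (9) and Minkowski's inequality, the squared norms of the remainders, summed over $j$, are at most $C\sigma^4e^{-(t-u)}$.

Next, add $z$ to $\bar W_{ik}$, where $|z|\le\sigma/\sqrt N$. To first order, $\bar n(t)$ changes by

$$\delta=z\int_0^t\Pi(t,u)\Theta(u)e_i\,\bar n_k(u)\,du,$$

and $\bar\xi(t)$ changes by $zy_{ik}$, where

$$y_{ik}=\int\mathsf K(du)\,e_i\,\bar n_k(u),\qquad\mathsf K(du)=I\,\delta_t(du)+K(t,u)\Theta(u)\,du,$$

with $\delta_t$ the unit mass at $t$. The linearized path solves the perturbed equation up to a drift of norm at most $C(z^2\|y_{ik}\|^2+|z|\|\delta\|)$. Put

$$\ell_k=1+\zeta_k(t)^2+\int_0^te^{-(t-u)/4}\zeta_k(u)^2du,\qquad\Lambda=\frac1N\sum_k\ell_k^2.$$

All conditional moments of $\Lambda$ are bounded. We have $\|y_{ik}\|^2\le C\ell_k$. By (6), the remainders in both $\bar n(t)$ and $\bar\xi(t)$ have norm at most $Cz^2\ell_k$. For $a=(i,k,z,z')$ we set $\psi_a=(z-z')y_{ik}$.

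Combining the two cases with Taylor's formula, we obtain nonnegative vectors $R_a$ such that

$$|\Delta_af(\bar\xi_l)-f'(\bar\xi_l)\psi_{al}|\le R_{al}\qquad\text{whenever }|f'|,|f''|\le1,$$

and

$$\int\|R_a\|^2da\le C\sigma^4\Lambda,\qquad\int(y\cdot\psi_a)^2da\le C\sigma^2\Lambda\|y\|^2\quad\text{for all }y.\tag{10}$$

For jumps, the quadratic Taylor term is controlled by $\|K\|_4$. For weights, there are $2N^2$ entries, each with $\|R_a\|\le C\sigma^2\ell_k/N$. The second bound uses the operator norm in (9).

We can now prove the first estimate in (7). In $\tilde{\mathbb E}[\tilde W_{ik}\bar n_k]$ we may subtract from $\bar n_k$ its value at $\tilde W_{ik}=0$. Therefore

$$|\tilde{\mathbb E}(\tilde W\bar n)_i|\le\tilde{\mathbb E}\Big[\frac{\sigma^2}N\int_0^t\sum_k|\Pi_{ki}(t,u)\,\bar n_k(u)|\,du+\frac{C\sigma^3}{N^{3/2}}\sum_k\ell_k\Big]\le\frac{C\sigma^2}{\sqrt N}.$$

**Step 3: the variance is nearly constant on populations.** Let $f_l$ be functions whose first three derivatives are bounded by one. Put $\tau_l=\int\psi_{al}\psi'_{al}\,da$. By (8), (10) and the Cauchy–Schwarz inequality,

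$$\big\|\big(\widetilde{\operatorname{Cov}}(f_l(\bar\xi_l),\bar\xi_l)-\hat{\mathbb E}[f_l'(\bar\xi_l)\tau_l]\big)_l\big\|\le C\sigma^3.\tag{11}$$

Explicitly,

$$\tau=\int_0^t\operatorname{diag}[K(t,u)\Omega(u)K'(t,u)^{\mathsf T}]\,du+\iint\operatorname{diag}[\mathsf K(du)\,\Xi(u,u')\,\mathsf K'(du')^{\mathsf T}].$$

The matrices $\Omega$ and $\Xi$ are diagonal, with

$$\Omega_{jj}=2-\nu_j^+-\nu_j^-,\qquad\Xi_{ii}=\sum_k\operatorname{Var}(\tilde W_{ik})\,\bar n_k(u)\,\bar n'_k(u').$$

The term formed from the two point masses is $\operatorname{diag}\Xi(t,t)$, which is constant on populations. Terms with one point mass are controlled by $\|\operatorname{diag}K\|$ or $\|\operatorname{diag}K'\|$. The others are controlled by the second line of (9). Writing $\bar\tau_\alpha$ for the population averages of $\tau$, we get

$$\|\tau-\bar\tau\|+|\bar\tau_\alpha|\le C\sigma^2(\Lambda+\Lambda').$$

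It remains to replace $\bar\tau_\alpha$ by its mean. For every unit vector $y$, (8) and (10) give $\widetilde{\operatorname{Var}}\sum_ly_lf_l'(\bar\xi_l)\le C\sigma^2$. By duality, the vector of covariances of $\bar\tau_\alpha$ with the variables $f_l'(\bar\xi_l)$ has norm at most $C\sigma^3$.

Taking $f_l(x)=x$ in (11) and averaging over a population gives $|q_\alpha-\hat{\mathbb E}\bar\tau_\alpha|\le C\sigma^3N^{-1/2}$. Altogether,

$$\big\|\big(\widetilde{\operatorname{Cov}}(f_l(\bar\xi_l),\bar\xi_l)-q_l\,\tilde{\mathbb E}f_l'(\bar\xi_l)\big)_l\big\|\le C\sigma^2.\tag{12}$$

**Step 4: interpolation.** For $\vartheta\in[0,1]$, consider

$$\tilde{\mathbb E}\,\Phi_{v+(1-\vartheta^2)q}\big(U+\tilde{\mathbb E}\bar\xi+\vartheta(\bar\xi-\tilde{\mathbb E}\bar\xi)\big).$$

Since $\partial_v\Phi_v=\frac12\Phi_v''$, its derivative in $\vartheta$ is a vector of the form (12), for functions with uniformly bounded derivatives. Integrating over $\vartheta$ gives the second estimate in (7).
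∎

We now choose $v$ to cancel the smoothing. For fixed $N$, Gronwall's inequality gives $|q[v](t)-q[v'](t)|\le C_N\int_0^t|v-v'|\,du$. Picard iteration therefore yields a $\mathcal G$-measurable solution of $v=1-\min(q[v],\frac12)$. For small $\sigma_*$, it satisfies $v+q=1$ on $\mathcal A$.

Take the conditional expectation of (5) and subtract (4). The jump terms cancel. By (7), $\delta=\tilde{\mathbb E}\bar n-n$ satisfies

$$\dot\delta=-\delta+\Phi(U+W^+(n+\delta))-\Phi(U+W^+n)+f,\qquad\|f\|\le C\sigma^2.$$

As in (6), $\|\delta(T)\|\le\sqrt{2N}e^{-T/2}+C\sigma^2\le C\sigma^2$. A second use of (7) gives, on $\mathcal A$ and at time $T$,

$$\|\Phi(h)-\tilde{\mathbb E}\,\Phi_v(U+\bar\xi)\|\le C\sigma^2.\tag{13}$$

### 2.5 Common input cannot separate neurons from their twins

Fix $(\bar W,\bar M)$. Let $\mathcal K_t$ be the set of states that (5) can reach at time $t$, over all measurable choices of $(U,v)$. Put

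$$\mathcal F_t=\{\Phi_v(u+\bar Wy)-\Phi_v(u):\ y\in\mathcal K_t,\ u\in\mathbb R^P,\ v\in[\tfrac12,1]^P\}.$$

Define $S_\alpha(f)=N^{-1/2}\sum_i(f_i-f_{i'})$, where $i$ runs over the original neurons of population $\alpha$.

**Lemma 3.** *For small $\sigma_*$, we have $\mathbb E\sup_{f\in\mathcal F_T}S_\alpha(f)^4\le C\sigma^4$.*

*Proof.* The event $\|\bar W\|>\epsilon$ is negligible, because $|S_\alpha|\le2\sqrt N$. On its complement,

$$\|\bar Wy\|\le\sqrt N\varrho_t\quad(y\in\mathcal K_t),\qquad\varrho_t=\epsilon\,(2+\|\zeta(t)\|/\sqrt N),\qquad\mathbb E\varrho_t^4\le C\sigma^4.$$

For a standard Gaussian vector $\gamma$, define the width $\mathsf w(\mathcal K)=N^{-1/2}\mathbb E_\gamma\sup_{y\in\mathcal K}\gamma\cdot y$. It is invariant under translation. The vectors with entries in $[0,1]$ that are constant on populations have width at most $C$. The integral form of (5) thus gives

$$\mathsf w(\mathcal K_t)\le C+\int_0^te^{-(t-u)}\mathsf w(\mathcal F_u)\,du.\tag{14}$$

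The function $G(u,v,x)=\Phi_v(u+x)-\Phi_v(u)$ satisfies

$$|\partial_xG|\le1,\qquad|\partial_uG|+|\partial_vG|\le C|x|,\qquad|G|\le\frac{C|x|}{1+|u|}.$$

Restrict $\mathcal F_t$ to the coordinates of one population, and split it into pieces with $u\in[k,k+1]$, $k\in\mathbb Z$. The Sudakov–Fernique inequality says that a centered Gaussian process with smaller $L^2$ increments has a smaller expected supremum [17, Theorem 7.2.11]. By the first two bounds on $G$, each piece therefore has width at most $C\epsilon\,\mathsf w(\mathcal K_t)+C\varrho_t$.

By the third bound and the Gaussian Poincaré inequality, the normalized supremum over piece $k$ has variance at most $C\varrho_t^2/(1+k^2)$. The expected maximum over all pieces exceeds the largest expectation by at most the square root of the sum of these variances. Summing over populations gives

$$\mathsf w(\mathcal F_t)\le C\epsilon\,\mathsf w(\mathcal K_t)+C\varrho_t.\tag{15}$$

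Choose $\sigma_*$ so that $C\epsilon\le\frac12$. Insert (14) into (15), take $L^4$ norms on the event $\|\bar W\|\le\epsilon$, and take the supremum over $t$. The resulting bound on $\mathsf w(\mathcal F_t)$ is $C\sigma$.

By property 1 in Section 2.3, the law of $(\bar W,\bar M)$ is invariant under exchanging any set of neurons with their twins. We may therefore multiply the terms $f_i-f_{i'}$ by independent random signs. Jensen's inequality replaces these signs by Gaussian variables at a constant cost. Sudakov–Fernique and Gaussian concentration then bound the conditional fourth moment of the supremum by $C(\mathsf w(\mathcal F_T)+\varrho_T)^4$.
∎

*Proof of Theorem 1.* The functional $S_\alpha$ has norm at most $\sqrt2$ and vanishes on vectors that are constant on populations. By (13), on $\mathcal A$,

$$|S_\alpha(\Phi(h(T)))|\le C\sigma^2+\tilde{\mathbb E}\sup_{f\in\mathcal F_T}|S_\alpha(f)|.$$

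The complement of $\mathcal A$ is negligible. Jensen's inequality and Lemma 3 give $\mathbb E\,S_\alpha(\Phi(h(T)))^4\le C\sigma^4$. It thus suffices to prove the estimate with the twins in place of the original neurons in the sum in (2).

The incoming weights of the twins are independent of the original network. Given that network, the recurrent inputs of the twins in population $\alpha$ are independent sums of independent centered terms, with variance $s_\alpha$. Replacing these terms one at a time by Gaussian variables shows that $\Phi(h_{i'})$ has conditional mean

$$\Phi\big(U_\alpha/\sqrt{1+s_\alpha}\big)+O(\sigma^3N^{-1/2}).$$

Its centered fourth moment is at most $C\sigma^4$. The average over the $N/P$ twins therefore deviates from its mean by at most $C\sigma N^{-1/2}$ in $L^4$.
∎

## 3 Results

We now take an excitatory and an inhibitory population, $E$ and $I$, of $N/2$ neurons each. The rescaled weights $\sqrt NJ_{ij}$ are independent, and their law depends only on the type of the sender $j$. The mean is $\mu>0$ for excitatory senders and $-g\mu$ for inhibitory senders, where $1\le g\le g_1$. Each law is supported in an interval of length at most $\sigma\le\sigma_*$.

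This includes the Erdős–Rényi network with connection probability $p$ and amplitudes $J/\sqrt N$ and $-gJ/\sqrt N$, provided $g_1J\le\sigma_*$. In that case $\mu=pJ$.

An external population of $N_X$ independent binary neurons, with update rate one and mean activity $m_X\in(0,1)$, supplies the identical input

$$x=J_XN_X^{-1/2}\sum_{k\in X}(n_k-m_X)$$

to all local neurons. Its variance is $\sigma_X^2=J_X^2m_X(1-m_X)$, and $J_X=0$ is allowed. The total input is $h_i=\sum_jJ_{ij}n_j+x-\theta$. The strength of the negative feedback is

$$\kappa=\tfrac12\mu(g-1)\sqrt N .$$

Following [1], we let the threshold compensate the mean input at a reference activity $m_0\in(0,1)$, so that $\theta=\theta_0-\kappa m_0$. Only $g$, $N_X$ and the law of the inhibitory weights may vary with $N$.

For fixed weights the network is a finite irreducible Markov chain. In this section $\langle\cdot\rangle$, variances, covariances and the norms $\|\cdot\|_p$ refer to its stationary law. Put

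$$m=\tfrac12(m_E+m_I),\qquad r=\operatorname{Var}m,\qquad r_{\alpha\beta}=\operatorname{Cov}(m_\alpha,m_\beta).$$

The average pairwise covariance is

$$c_{\alpha\beta}=\frac4{N^2}\sum_{i\in\alpha,\,j\in\beta,\,i\ne j}\operatorname{Cov}(n_i,n_j).$$

It differs from $r_{\alpha\beta}$ by at most $1/N$.

### 3.1 Fluctuations of the common input

Define $D=\frac12\sqrt N(m_E-m_I)$, $b=\frac12\mu(1+g)$, $g_E=g$ and $g_I=1$. Both populations have the same common input $U$ and the same $s=s_\alpha$. Direct substitution gives

$$\kappa(m-m_0)=bD+x-\theta_0-U,\qquad\kappa(m_\alpha-m_0)=\mu g_\alpha D+x-\theta_0-U.\tag{16}$$

Fix $\delta>0$, and start the network in its stationary law. By Theorem 1, Lemma 1 and Markov's inequality, the weights satisfy

$$\|\eta_E\|_4+\|\eta_I\|_4\le C_\delta\sigma,\qquad\|W\|\le\epsilon\le1\tag{17}$$

with probability at least $1-\delta$ for large $N$. From now on, constants $c,C>0$ may depend on $\delta$ and the fixed parameters, but not on $N$, $N_X$ or $g$.

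Let $L$ be the generator, and let $\Gamma(f)=Lf^2-2fLf$ be the sum of the squared jumps of $f$, weighted by their rates. Put $\phi=\Phi(U/\sqrt{1+s})$ and $Y=\frac12(\eta_E-\eta_I)$. Then $Lx=-x$, and (2) gives

$$\begin{aligned}LD&=Y-D,\\ Lm&=\phi-m+\tfrac12(\eta_E+\eta_I)N^{-1/2},\\ LU&=-U-\theta_0-\kappa(\phi-m_0)+\tfrac12\mu(\eta_E-g\eta_I).\end{aligned}\tag{18}$$

Also $\Gamma(D)=\nu\le1$, where $\nu=N^{-1}\sum_i|\Phi(h_i)-n_i|$ is the mean flip rate.

Let $u_0=\Phi^{-1}(m_0)$, and let $u_1$ be the value of $u_0\sqrt{1+s}$ at $m_E=m_I=m_0$.

**Lemma 4.** *Under (17), $\|D\|_4+\|U\|_4\le C$. If $\kappa\ge1$, then also*

$$\|m_\alpha-m_0\|_2\le C/\kappa,\qquad\|U-u_1\|_2\le C\kappa^{-1/3}.$$

*Proof.* Suppose that $f$ has bounded jumps, that $\Gamma(f)\le C$, and that $Lf=-f+f_1-f_2$ with $ff_2\ge0$. Then $Lf^4\le4f^3(f_1-f)+C(1+f^2)$. Since $\langle Lf^4\rangle=0$, we get $\|f\|_4\le C(1+\|f_1\|_4)$.

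This applies to $D$, to $x$, and to $e=U-u_0\sqrt{1+s}$. For the last of these, $f_2=\kappa(\phi-m_0)$ and $\|f_1\|_4\le C$. Indeed $\phi=\Phi(u_0+e/\sqrt{1+s})$, so

$$e(\phi-m_0)\ge c\min(e^2,|e|).$$

This proves the first claim, and (16) gives the bound on $m_\alpha$.

Next, $\langle Le^2\rangle=0$ yields $\langle\min(e^2,|e|)\rangle\le C/\kappa$. Hölder's inequality on $\{|e|>1\}$ then gives

$$\langle e^2\rangle\le C\kappa^{-1}+(C/\kappa)^{2/3}\langle e^4\rangle^{1/3}\le C\kappa^{-2/3}.$$

Finally, $\|u_0\sqrt{1+s}-u_1\|_2\le C/\kappa$.
∎

### 3.2 Diverging feedback is necessary and sufficient for decorrelation

**Theorem 2.** *Consider the homogeneous network above, with $\sigma\le\sigma_*$. For every $\delta>0$ there are $C$ and $N_0$ such that, for all $N\ge N_0$ and $g\in[1,g_1]$, with probability at least $1-\delta$ over the weights,*

$$\frac1{C(1+\kappa)^2}\le r\le\frac C{(1+\kappa)^2},\qquad|c_{\alpha\beta}-r|\le\frac C{\sqrt N}.$$

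*Hence each of $c_{EE},c_{EI},c_{II}$ tends to zero in probability if and only if $(g-1)\sqrt N\to\infty$.*

*Proof.* Assume (17). The upper bound on $r$ follows from Lemma 4 and $r\le1$. The comparison with $c_{\alpha\beta}$ follows from $m_\alpha=m\pm D/\sqrt N$.

For the lower bound, stationarity gives, for every $f$,

$$\tfrac12\langle\Gamma(f)\rangle=-\operatorname{Cov}(f,Lf)\le\sqrt{\operatorname{Var}f}\;\|Lf\|_2.\tag{19}$$

By Lemma 4, there is a constant $R$ such that $|U|\le R$ with stationary probability at least $\frac12$. Since $\|Wn\|^2\le N$, at least three quarters of the neurons have $|(Wn)_i|\le2$. Thus $\nu\ge\frac34\Phi(-R-2)$ whenever $|U|\le R$.

*Strong feedback.* Take $f=bD+x$. Then $\Gamma(f)\ge b^2\nu$ and $Lf=bY-f$, so (19) gives $\operatorname{Var}f\ge c$. By (16) and Lemma 4,

$$\kappa\sqrt r\ge\sqrt c-C\kappa^{-1/3}.$$

This proves the lower bound for $\kappa$ above some constant $\kappa_0$.

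*Bounded feedback.* For $\kappa\le\kappa_0$, take $f=\phi-m$. As a function of $(U,s,m)$ it has bounded first and second derivatives. Hence $|Lf|\le C(1+|LU|)$ and $\|Lf\|_2\le C$.

A local flip changes $U$ by at least $\mu/\sqrt N$, whereas $s$ and $m$ change by $O(1/N)$. For large $N$, this gives $\Gamma(f)\ge c\nu$ on $\{|U|\le R\}$. By (19), $\|f\|_2\ge c$.

The semigroup $e^{tL}$ is a contraction in the stationary $L^2$ norm. Using $e^{tL}m-m=\int_0^te^{uL}Lm\,du$ and (18), we obtain

$$2\sqrt r\ge\|e^{tL}m-m\|_2\ge t\|f\|_2-\tfrac12t^2\|Lf\|_2-CtN^{-1/2}.$$

A small fixed $t$ gives $r\ge c$ for large $N$.
∎

At $g=1$, the theorem gives the strong correlations anticipated in [1]. They occur even for $J_X=0$, so the network generates them itself.

### 3.3 Correlation structure under strong feedback

**Theorem 3.** *Consider the same network, and put $a=m_0(1-m_0)$. For large $N$ and $\kappa\ge1$, with probability at least $1-\delta$, we have $\operatorname{Var}U\le C\kappa^{-2/3}$ and*

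$$\big|\kappa^2r_{\alpha\beta}-\mu^2g_\alpha g_\beta\,a-\sigma_X^2\big|+\big|\kappa\operatorname{Cov}(m_\alpha,x)-\sigma_X^2\big|\le C'\sigma(\mu^2g^2+\sigma_X^2)+C\kappa^{-1/3},$$

*where $C'$ depends only on $\delta$ and $m_0$.*

*Proof.* Assume (17). The first bound is contained in Lemma 4. The variables $D$ and $x$ have no common jumps, so stationarity of $D$, $D^2$ and $Dx$ gives

$$\langle D\rangle=\langle Y\rangle,\qquad\langle D^2\rangle=\tfrac12\langle\nu\rangle+\langle DY\rangle,\qquad2\langle Dx\rangle=\langle Yx\rangle.$$

In particular, $\|D\|_2\le1+\|Y\|_2$.

Next, $|\Phi(h_i)-m_0|\le|U-u_0|+|(Wn)_i|$, and

$$\frac1N\sum_i|m_0-n_i|=2a+(1-2m_0)(m-m_0).$$

Lemma 4 therefore gives $|\langle\nu\rangle-2a|\le C'\sigma+C\kappa^{-1/3}$. It follows that

$$|\operatorname{Var}D-a|\le C'\sigma+C\kappa^{-1/3},\qquad|\operatorname{Cov}(D,x)|\le C'\sigma\sigma_X.$$

Substitute these bounds and the bound on $\operatorname{Var}U$ into (16).
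∎

The leading intrinsic term of $r_{\alpha\beta}$ is

$$\frac{2g_\alpha g_\beta}{(g-1)^2}\,\frac a{N/2},$$

which is the expression found in [1] for fixed $g$. Up to a relative error $O(\sigma)$, it thus remains valid throughout the decorrelated regime.

Under the conditions of Theorem 3, the squared correlation coefficient between $m$ and $x$ is close to $\sigma_X^2/(b^2a+\sigma_X^2)$ when $\sigma$ is small and $\kappa$ is large. This is less than one, so decorrelation occurs without perfect tracking.

### 3.4 Dependence on the realization of the connectivity

**Theorem 4.** *Consider the same network with bounded $\kappa$. Suppose that the rescaled excitatory weights have variance $\sigma_E^2>0$. Then, for every $\varepsilon>0$,*

$$\liminf_{N\to\infty}\mathbb P(\langle m\rangle<\varepsilon)>0.$$

*None of $\langle m\rangle$, $r$ and $c_{\alpha\beta}$ converges in probability to a constant along any subsequence.*

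*Proof.* Fix $\lambda>0$. For each synapse from $E$ to $E$, multiply the law of the centered rescaled weight $w$ by the density $1-\lambda w/(N\sigma_E^2)$. For large $N$ this defines a law $\mathbb Q$ of the weights, with

$$\mathbb E\Big(\frac{d\mathbb Q}{d\mathbb P}\Big)^2=\Big(1+\frac{\lambda^2}{N^2\sigma_E^2}\Big)^{N^2/4}\le e^{\lambda^2/(4\sigma_E^2)}.\tag{20}$$

The mean of these weights decreases by $\lambda/N$, their variance changes by $O(1/N)$, and their support is unchanged. After recentering, Theorem 1 applies under $\mathbb Q$ with $U_E=U-\lambda m_E/(2\sqrt N)$ and $U_I=U$. Its constant does not depend on $\lambda$.

Expanding (2), we find that with $\mathbb Q$-probability at least $\frac12$, for large $N$,

$$LD=Y'-D-\lambda B,\qquad B=\frac{m_E}{4\sqrt{1+s}}\,\Phi'\Big(\frac U{\sqrt{1+s}}\Big)\ge0.$$

Here $\|Y'\|_2$ and $\|\eta_\alpha\|_2$ are bounded independently of $\lambda$. Stationarity of $\max(D,0)^2$ and of $\arctan D$, together with $\Gamma(D)\le1$, gives

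$$\langle\max(D,0)^2\rangle\le C,\qquad\Big\langle\frac B{1+D^2}\Big\rangle\le\frac C\lambda.$$

Stationarity of $m_E^2$ gives $\langle m_E^2\rangle=\langle m_E\phi\rangle+o(1)$. For large $R$, split the last average into three regions.

- The region where $D>R$ or $|x|>\mu R/2$ has stationary probability at most $C/R^2$.
- Where $D<-R$ and $|x|\le\mu R/2$, (16) gives $U\le C-\mu R/2$. Hence $\phi\le C/R^2$.
- On the remaining region, $D$ and $U$ are bounded. Hence $m_E\le C_RB/(1+D^2)$.

Therefore

$$\langle m_E^2\rangle\le CR^{-2}+C_R/\lambda+o(1).$$

By (2), both $\langle m_E\rangle$ and $\langle m_I\rangle$ equal $\langle\phi\rangle+o(1)$. Choosing first $R$ and then $\lambda$ large, we obtain $\mathbb Q(\langle m\rangle<\varepsilon)\ge\frac12$ for large $N$. By the Cauchy–Schwarz inequality and (20),

$$\mathbb P(\langle m\rangle<\varepsilon)\ge\tfrac14e^{-\lambda^2/(4\sigma_E^2)}.$$

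Since $r\le\langle m\rangle$, a constant limit of either quantity would have to be zero. Theorem 2 excludes this, and it transfers the conclusion to $c_{\alpha\beta}$.
∎

## 4 Discussion

For the homogeneous networks treated here, the feedback strength $\kappa$ determines the order of the stationary population fluctuations. A relative excess of inhibition that tends to zero is enough for decorrelation, as long as it is large compared with $N^{-1/2}$. With bounded feedback, correlations remain of order one. This proves, at weak disorder, the feedback explanation of [1, 5] together with its converse.

Near exact balance, the statistics of the connectivity do not determine the covariances. The proof of Theorem 4 shows why. A relative change of order $1/N$ in one block of mean weights changes the stationary state by order one, and a sample of order $N^2$ synapses fluctuates by just this amount. The dependence on the realization reported for rate networks [6–8] thus occurs in the stationary law of binary networks.

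Theorem 1 assumes neither a stable working point nor small population fluctuations. It also applies when the mean connectivity produces oscillations or several attractors, and when the common input depends on past activity.

The main restriction is $\sigma\le\sigma_*$. The proof needs the comparison network to be contracting, and it needs enough noise to absorb the added variance. We have not evaluated $\sigma_*$. The results do not cover noise-free threshold neurons, and hence not the simulations of [1]. They concern covariances averaged over pairs, and Section 3 assumes instantaneous synapses. Two questions remain open: whether Theorem 2 holds at strong disorder, and what the exact constants are that Theorem 3 determines only up to $O(\sigma)$.
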